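\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,mathptmx,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Drift estimation for SDEs with fractional Brownian motion across a degeneracy of the diffusion coefficient:\\ a transition at $H=1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a continuously observed equation driven by fractional Brownian motion with Hurst index $H\in(1/4,1/2)$, whose diffusion matrix loses one rank on a hypersurface. For $H>1/3$ the path determines the noise, and each visit to the hypersurface reveals exactly the component of the drift that the noise cannot produce. For $H<1/3$ both conclusions are reversed: all smooth drifts give equivalent laws, and the noise cannot be recovered once the hypersurface is reached. If the noise level $\e$ tends to zero and the limiting path crosses the hypersurface, a scalar drift parameter is found without error in the first case, with probability tending to one. In the second case the optimal rate is $\e^{1/(1-H)+o(1)}$. On the Grushin plane we find the exact threshold for unequal Hurst indices and show that the maximum likelihood estimator is asymptotically mixed normal.
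\end{abstract}

\section{Introduction}

We observe the $\R^d$-valued process $X=X^\e$ given by the rough differential equation
\begin{equation}\label{SDE}
X_t=X_0+\int_0^tb(X_s)\,ds+\e\int_0^t\sigma(X_s)\,dB_s,\qquad t\in[0,T].
\end{equation}
Here $B^1,\dots,B^d$ are independent fractional Brownian motions with Hurst indices $H_i\in(1/4,1/2)$, and $H=\min_iH_i$. The point $X_0$, the number $\e\in(0,1]$ and the $d\times d$ matrix field $\sigma$ are known. The drift $b$ is unknown. Both $b$ and $\sigma$ are of class $C_b^\infty$.

For Brownian noise, likelihood inference on $b$ is classical; see Liptser and Shiryaev \cite{LS} and Kutoyants \cite{Ku}. For fractional noise it was developed by Kleptsyna and Le Breton \cite{KL} and Tudor and Viens \cite{TV}, among others; a recent account is \cite{ABP}. The work closest to ours is Nakajima \cite{Na}, who treats \eqref{SDE} for $H_i\in(1/3,1/2)$ when $\sigma$ is uniformly invertible and has commuting columns. His analysis rests on two facts: the path determines the noise, and different drifts give equivalent laws. He deduces asymptotic normality of the maximum likelihood estimator at rate $\e$.

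We ask what becomes of these two facts when $\det\sigma$ changes sign. No small perturbation of $\sigma$ removes such a degeneracy. The solution spends no time on $Z=\{\det\sigma=0\}$, but $\sigma^{-1}b$ has a pole there. The Brownian case suggests that the noise remains observable and that the laws cease to be equivalent. We prove this for $H>1/3$ (Theorem \ref{T1}). For a common Hurst index $H<1/3$ the opposite holds: the laws remain equivalent and the noise is lost (Theorem \ref{T2}). In both cases one crossing of $Z$ improves on the rate $\e$ (Theorems \ref{T3} and \ref{T4}).

The threshold has a simple heuristic explanation. About $h^{H-1}$ time intervals of length $h$ contain a visit to $Z$, so the noise received during them has variance of order $h^{3H-1}$. For $H>1/3$ this is negligible. For $H<1/3$, the local time on $Z$ and the principal value integral of $1/\det\sigma(X)$ become Cameron--Martin shifts. The first changes the noise without moving the solution, and the second changes the drift.

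The idea that a distribution evaluated along a rough fractional path can be an admissible Girsanov shift is used by Catellier and Gubinelli \cite{CG} for additive noise. See also \cite{ART} for measure drifts and \cite{CD} for irregular drifts with elliptic multiplicative noise. Our moment bounds follow Berman's Fourier method \cite{Be}. For uniformly elliptic equations, joint density bounds and local times were obtained by Lou and Ouyang \cite{LO} and refined in \cite{SSV}. Fan and Yu \cite{FY} study fractional Grushin processes and prove derivative formulas for them. Bailleul and Diehl \cite{BD} reconstruct a driving rough path from the solution flow. To our knowledge, the transition described here has not been observed before.

Section 2 collects the Gaussian and rough path tools. Section 3 contains the estimates near $Z$. In Section 4 we construct the estimators, prove the two results for fixed $\e$, and state the small noise theorems. These are proved in Section 5.

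\section{Preliminaries}

By self-similarity we may take $T=1$. We write $\mathbf B$ for the canonical geometric lift of $B$, $\mathbb B$ for its second level, and $\cH$ for the Cameron--Martin space of $B$. The letter $\alpha$ denotes an exponent in $(1/4,H)$. The homogeneous H\"older norm $\|\mathbf B\|_\alpha$ has Gaussian tails.

\begin{notation}
We write $f_{s,t}=f_t-f_s$, $\|\cdot\|_p$ for the $L^p(\Omega)$ norm, $|k|_{\rm var}$ for total variation, and $\Ent$ for relative entropy. The symbol $\lesssim$ denotes inequality up to a constant. The law of $X$ on $C([0,1],\R^d)$ is $P_b$. The columns of $\sigma$ are $\sigma_i$, and
\[
\varphi=\det\sigma,\qquad Z=\{\varphi=0\},\qquad a_i=\nabla\varphi\cdot\sigma_i,\qquad Y_t=\varphi(X_t).
\]
Finally, $\sigma^\sharp$ is the adjugate matrix, so that $\sigma\sigma^\sharp=\sigma^\sharp\sigma=\varphi\,{\rm Id}$.
\end{notation}

Except in Theorem \ref{T4}, we assume throughout that one of the roughest noises is transversal to $Z$.

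\begin{assumption}\label{A1}
There is $\kappa\in(0,|\varphi(X_0)|)$ such that $\max_{i:H_i=H}|a_i(x)|\ge\kappa$ whenever $|\varphi(x)|\le\kappa$.
\end{assumption}

\begin{remark}\label{geom}
Let $x\in Z$. By Jacobi's formula, $a_i=\operatorname{tr}(\sigma^\sharp\nabla\sigma[\sigma_i])$, so $\sigma^\sharp(x)\ne0$. Hence $\sigma(x)$ has rank $d-1$, and $\sigma^\sharp(x)=uw^*$ with $\sigma(x)u=0$ and $\ker\sigma^\sharp(x)=\operatorname{Im}\sigma(x)$. The same formula gives $w^*[\sigma_i,\sigma u](x)=a_i(x)$. Thus the columns of $\sigma$ and their brackets span $\R^d$ at every point.
\end{remark}

The first part of the next proposition is in \cite[Chapters 9, 12 and 15]{FV}. The second is F\"ollmer's entropy bound \cite[Proposition 1]{Le}, transferred to $B$ by its Volterra representation \cite{DU}.

\begin{prop}\label{std}
\begin{enumerate}[(i)]
\item Almost surely, for all $k\in\cH$, the lift of $B+k$ is the Young translate of $\mathbf B$ by $k$, and its $1/\alpha$-variation norm is $\lesssim\|\mathbf B\|_\alpha+\|k\|_\cH$. The lifts of elements of $\cH$ belong to the support of $\mathbf B$. The solution of $dx=b(x)dt+\e\sigma(x)d\mathbf w+dr$ is locally Lipschitz in $(\mathbf w,r)$, for the inhomogeneous $1/\alpha$-variation metric and the total variation norm.
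\item If $k$ is adapted and $E\|k\|_\cH^2<\infty$, then $\Ent({\rm Law}(B+k)\,|\,{\rm Law}(B))\le\frac12E\|k\|_\cH^2$.
\end{enumerate}
\end{prop}

The variance of the Wiener integral $\int f\,dB^i$ is
\begin{equation}\label{norm}
|f|_i^2:=c_i\int_\R|\hat f(\xi)|^2|\xi|^{1-2H_i}d\xi=c_i'\iint_{\R^2}|f(t)-f(s)|^2|t-s|^{2H_i-2}ds\,dt .
\end{equation}
The Riesz energy
\[
\cE_i(u):=\iint u(s)u(t)|t-s|^{-2H_i}ds\,dt=c_i''\int_\R|\hat u(\xi)|^2|\xi|^{2H_i-1}d\xi
\]
is a nonnegative quadratic form. For bounded compactly supported $u$, and for Lipschitz $k$ with $k_0=0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CM}
\Big(\int fu\Big)^2\lesssim|f|_i^2\,\cE_i(u),\qquad \|k\|_\cH^2\lesssim\sum_i\cE_i(\dot k^i).
\end{equation}

For deterministic $k\in\cH$ let $\partial_kG=\frac d{dz}G(B+zk)|_{z=0}$, and let $B(k)$ be the Gaussian variable associated with $k$. We use the identities
\begin{equation}\label{IBP}
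E[\partial_kG]=E[G\,B(k)],\qquad \partial_kB(k')=\langle k,k'\rangle_\cH=E[B(k)B(k')].
\end{equation}
The \emph{ramp} on $[t-\rho,t]$ in direction $e_i$ is the path that equals $0$ before $t-\rho$, equals $e_i$ after $t$, and is affine in between. By \eqref{CM} its norm in $\cH$ is $\lesssim\rho^{-H_i}$.

\begin{lemma}\label{der}
Let $f\in C_b^\infty(\R^d)$ and $m,p\ge1$. Uniformly in $\e$, we have $\|Y_{s,t}\|_p\lesssim|t-s|^H$ and:
\begin{enumerate}[(a)]
\item $\|\partial_{k_1}\cdots\partial_{k_m}f(X_t)\|_p\lesssim\e^m\prod_j|k_j|_{\rm var}$;
\item $\|\partial_k^mY_{s,t}\|_p\lesssim\e|t-s|^H$ if $k$ is a ramp that is constant on $[s,t]$;
\item $\|\e^{-1}\partial_kY_t-a_i(X_t)\|_p\lesssim\rho^H$ if $k$ is the ramp on $[t-\rho,t]$ in direction $e_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ be the flow of \eqref{SDE}. Let $\mathcal A$ be the algebra generated by the processes $f(X_t)$, $f\in C_b^\infty$, and the entries of $(\nabla\Phi_t(X_0))^{-1}$ and of $\nabla^j\Phi_t(X_0)$, $j\ge1$. By Cass, Litterer and Lyons \cite{CLL}, the suprema of the Jacobian and its inverse have all moments, with bounds depending on the coefficients only through their norms. Variation of constants expresses each higher derivative through rough integrals of lower ones. Every $V\in\mathcal A$ is therefore controlled by $\mathbf B$, with norms bounded in every $L^p$. In particular $\sup|V|\le M$ and $|V_{s,t}|\le M(|B_{s,t}|+|t-s|^{2\alpha})$ with $\|M\|_p\lesssim1$, so $\|V_{s,t}\|_p\lesssim|t-s|^H$.

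Duhamel's formula reads
\[
\partial_k\Phi_t(x)=\e\nabla\Phi_t(x)\int_0^t(\nabla\Phi_u(x))^{-1}\sigma(\Phi_u(x))\,dk_u ,
\]
and gives (c). Differentiating it in $x$ shows that, for $V\in\mathcal A$, $\partial_kV_t$ is a finite sum of terms $\e V_t'\int_0^tV_u''dk^i_u$ with $V',V''\in\mathcal A$. By iteration, $\partial_{k_1}\cdots\partial_{k_m}V_t$ is a finite sum of terms $\e^mV'_t\,\Pi_t$. Here $V'\in\mathcal A$, and $\Pi_t$ is a product of nested Stieltjes integrals of elements of $\mathcal A$ over $[0,t]$, in which each $dk_j$ occurs once. This gives (a). In case (b) we have $\Pi_t=\Pi_s$, and the bound on $V'_{s,t}$ applies.
\end{proof}

\section{A priori estimates}

Let $\cG$ be the set of $g\in C_b^\infty(\R^d)$ that vanish outside $\{|\varphi|\le\kappa\}$. Fix $g_0\in\cG$ equal to one on $\{|\varphi|\le\kappa/2\}$. A function of $Y_t$ supported close to zero is unchanged on multiplication by $g_0(X_t)$, and we use this without comment.

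We call a family of random variables $G$ \emph{regular} if $G$ is smooth along every ramp $k$ and $\|\partial_k^mG\|_p\le C_{m,p}$ for all $m\ge0$ and $p\ge1$, uniformly in $k$ and over the family. The next estimate needs only one nondegenerate direction.

\begin{lemma}\label{key}
Let $0=t_0<t_1<\dots<t_n\le1$, $\Delta_j=t_j-t_{j-1}$ and $\Delta_{n+1}=1$. Let $G$ be regular and $g_j\in\cG$. Let $F_j$ be functions with integrable Fourier transforms satisfying $|\hat F_j(\xi)|\le|\xi|^{\gamma_j}$, where $\gamma_j\ge0$. Then for every $N\ge0$,
\[
\Big|E\Big[G\prod_{j=1}^ng_j(X_{t_j})F_j(Y_{t_j})\Big]\Big|\lesssim t_1^N\prod_{j=1}^n\big(\e\Delta_j^H\big)^{-1}\big(\e(\Delta_j\wedge\Delta_{j+1})^H\big)^{-\gamma_j}.
\]
The constant is uniform in $\e$, in the times, in the $F_j$, and for $g_j$ in bounded subsets of $C_b^\infty$.
\end{lemma}

\begin{proof}
Put $G'=G\prod_jg_j(X_{t_j})$ and $\Lambda_j=1+\e|\eta_j|\Delta_j^H$. We show that for every $N$,
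\begin{equation}\label{char}
\Big|E\Big[G'\exp\Big(\mathrm i\sum_j\eta_jY_{t_{j-1},t_j}\Big)\Big]\Big|\lesssim t_1^N\prod_j\Lambda_j^{-N}.
\end{equation}
The lemma follows by Fourier inversion and the substitution $\xi_j=\eta_j-\eta_{j+1}$, $\eta_{n+1}=0$.

The variable $G'$ and its derivatives vanish unless $|Y_{t_1}|\le\kappa$. Since $|Y_0|>\kappa$, this event has probability $O(t_1^p)$ for every $p$. Thus $t_1^{-N}G'$ is regular.

Choose $j$ maximizing $\Lambda_j^{2^j}$ and put $\Lambda=\Lambda_j$. Then $\Lambda_l\le\Lambda^{2^n}$ for all $l$, and $\Lambda_l\le\Lambda^{1/2}$ for $l>j$. It suffices to gain an arbitrary negative power of $\Lambda$ when $\Lambda\ge2$. By Assumption \ref{A1} and a partition of unity, we may suppose that $|a_i|\ge\kappa/2$ on the support of $g_j$, for some $i$ with $H_i=H$. Let $k$ be the ramp on $[t_j-\rho,t_j]$ in direction $e_i$, where $\rho^H=\Delta_j^H\Lambda^{-1/2}$, and set $D=\e^{-1}\partial_kY_{t_j}$.

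Take a smooth $\psi$ that vanishes on $[-\kappa/8,\kappa/8]$ and equals one outside $[-\kappa/4,\kappa/4]$. Inserting $\psi(D)$ in \eqref{char} changes the integrand only where $|D-a_i(X_{t_j})|\ge\kappa/4$. By Lemma \ref{der}(c), this event has probability $O(\Lambda^{-p})$ for every $p$. It remains to bound $E[Ae]$, where
\[
e=\exp(\mathrm i\eta_jY_{t_{j-1},t_j}),\qquad A=\psi(D)\,G'\exp\Big(\mathrm i\sum_{l\ne j}\eta_lY_{t_{l-1},t_l}\Big).
\]
The shift $k$ does not affect the increments with $l<j$. For $l>j$ and $m\ge1$, Lemma \ref{der}(b) gives $\|\eta_l\partial_k^mY_{t_{l-1},t_l}\|_p\lesssim\Lambda_l\le\rho^{-H}$. Hence $\|\partial_k^mA\|_p\lesssim t_1^N\rho^{-mH}$ for all $m,p$. Since $\partial_ke=\mathrm i\e\eta_jDe$, formula \eqref{IBP} yields
\[
E[Ae]=\frac1{\mathrm i\e\eta_j\rho^H}E[A_1e],\qquad A_1=\rho^H\big(B(k)A/D-\partial_k(A/D)\big).
\]
Because $\|k\|_\cH\lesssim\rho^{-H}$, the variable $A_1$ satisfies the same bounds as $A$. It also vanishes on $\{|D|<\kappa/8\}$. The step can therefore be repeated, and each repetition gains the factor $\Lambda^{1/2}/(\Lambda-1)\le2\Lambda^{-1/2}$.
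\end{proof}

In the next two lemmas $\e$ is fixed. A \emph{kernel} is a nonnegative $F\in C_c^\infty(\R)$ with $\int F=1$. Put $L^\delta(dt)=\delta^{-1}F(Y_t/\delta)\,dt$. The case $n=1$ of Lemma \ref{key} shows that $P(Y_t=0)=0$ for each $t>0$. Thus the zero set of $Y$ is almost surely Lebesgue null.

\begin{lemma}\label{LT}
There is an adapted atomless random measure $L$ on $[0,1]$ such that, for every kernel and every geometric sequence $\delta\to0$, $L^\delta\to L$ weakly almost surely. Its support is almost surely $\{t:Y_t=0\}$.
\end{lemma}

\begin{proof}
\emph{Existence.} The Fourier transform of $\delta^{-1}F(\cdot/\delta)$ is bounded by one and equals $1+O((\delta|\xi|)^{1/2})$. Let $J$ be an interval and $n$ an even integer. Apply Lemma \ref{key} with $\gamma_j=0$ to the $n$th moment of $L^\delta(J)$, and with $\gamma_j=1/2$ to the $n$th moment of the difference of two approximations. Each $\Delta_j^{-1}$ receives an exponent at most $2H<1$, and the exponents sum to $nH$ and $3nH/2$ respectively. Thus $L^\delta(J)$ has a limit independent of the kernel, and
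\begin{equation}\label{LTb}
\|L(J)\|_n\lesssim|J|^{1-H},\qquad\|L(J)-L^\delta(J)\|_n\lesssim\delta^{1/2}|J|^{1-3H/2}.
\end{equation}
Kolmogorov's criterion and the Borel--Cantelli lemma give the first assertion. Clearly $L$ is carried by the zero set.

\emph{Reduction to a Gaussian statement.} For rational $q$ let $\tau=\inf\{t\ge q:Y_t=0\}$. It suffices to show that $\tau\in\operatorname{supp}L$ almost surely on $\{\tau<1\}$, and we work on this event. Choose $\beta\in(H,1/2)$ smaller than every $H_i$ that exceeds $H$. Put $h=2^{-m}$ and $\delta=h^\beta$, and take a kernel that is positive on $[-1,1]$. By \eqref{LTb} with $n$ large and the Borel--Cantelli lemma, almost surely $L(J)-L^\delta(J)=o(h^{1-H})$, uniformly over the dyadic intervals $J$ of length $h$.

Let $v$ be the nonzero vector with entries $a_i(X_\tau)1_{\{H_i=H\}}$, and let $\zeta_u=v\cdot B_{\tau,\tau+u}/|v|$. Since $2\alpha>1/2>\beta$, we have $Y_{\tau+u}=\e|v|\zeta_u+o(u^\beta)$. Cover $[\tau,\tau+h]$ by two dyadic intervals of length $h$. For suitable constants $c,c_0>0$ we obtain
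\[
L([\tau-h,\tau+2h])\ge h^{1-H}(cM_m-o(1)),\qquad M_m=\frac{{\rm Leb}\{u\in[h/2,h]:|\zeta_u|\le c_0\delta\}}{h^{1-H}\delta}.
\]
We must prove that $\limsup_mM_m>0$.

Realize $B$ by the Mandelbrot--Van Ness formula, and let $(\mathcal F_t)$ be the underlying Brownian filtration. The strong Markov property gives $\zeta=\mu+R$, where $\mu$ is $\mathcal F_\tau$-measurable, $R_u=c_H\int_0^u(u-s)^{H-1/2}dW_s$, and $W$ is a Brownian motion independent of $\mathcal F_\tau$. We show below that almost surely
\begin{equation}\label{good}
\liminf_m\ 2^{mH}\sup_{u\le2^{-m}}|\mu_u|<\infty .
\end{equation}
Along a subsequence realizing \eqref{good}, $E[M_m|\mathcal F_\tau]$ stays away from zero, because $\operatorname{Var}R_u$ is a multiple of $u^{2H}$. For $u,u'\in[h/2,h]$ the density of $(R_u,R_{u'})$ is $\lesssim h^{-H}|u-u'|^{-H}$, so $E[M_m^2|\mathcal F_\tau]\lesssim1$. The Paley--Zygmund inequality gives $P(\limsup M_m>0\,|\,\mathcal F_\tau)>0$. By Blumenthal's law for $W$, this conditional probability equals one.

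\emph{Proof of \eqref{good}.} Set $S_m(f,t)=\sum_{l=1}^m2^{lH}\sup_{u\le2^{-l}}|f_{t,t+u}|$, and let $H_i=H$. Then $ES_m(B^i,t)\lesssim m$. Moreover $S_m(B^i,t)$ is the supremum of the Gaussian variables $\sum_l\pm2^{lH}B^i_{t,t+u_l}$ with $u_l\le2^{-l}$. Since $0\le E[B^i_uB^i_{u'}]\le(u\wedge u')^{2H}$, their variances are at most $\sum_{l,l'}2^{-H|l-l'|}\lesssim m$. Gaussian concentration gives $P(S_m(B^i,t)>Km)\le8^{-m}$ for a large $K$.

Take a union bound over $t\in4^{-m}\mathbb Z\cap[0,1]$. Moving $t$ by at most $4^{-m}$ changes $S_m$ by $O(2^{mH}4^{-m\alpha})=o(1)$. Hence $\sup_{t\le1}S_m(B^i,t)=O(m)$ almost surely, and in particular $S_m(\zeta,0)=O(m)$. Also $ES_m(R,0)\lesssim m$, so $\liminf S_m(R,0)/m<\infty$ by Fatou's lemma. Therefore $\liminf S_m(\mu,0)/m<\infty$, which implies \eqref{good}.
\end{proof}

The last two estimates correspond to the two sides of the threshold.

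\begin{lemma}\label{small}
Let $1/3<\alpha<H$ and $\chi\in C_c^\infty(\R)$. Put $h=2^{-m}$, $\delta=h^\alpha$, $t_j=jh$ and $\chi_j=\chi(Y_{t_j}/\delta)$. For every dyadic $t$, almost surely
\[
\lim_{m\to\infty}\sum_{t_j<t}\chi_jB_{t_j,t_{j+1}}=0 .
\]
\end{lemma}

\begin{proof}
Fix $i$ and let $r_j(t)=E[B_tB^i_{t_j,t_{j+1}}]$, so that $B(r_j)=B^i_{t_j,t_{j+1}}$. Up to an additive constant, $r_j(t)=\frac12(|t-t_j|^{2H_i}-|t-t_{j+1}|^{2H_i})e_i$. This expression is bounded by $h^{2H_i}$ and has three monotone pieces, so $|r_j|_{\rm var}\lesssim h^{2H}$. Two applications of \eqref{IBP} give
\[
E[\chi_j\chi_lB(r_j)B(r_l)]=\langle r_j,r_l\rangle_\cH\,E[\chi_j\chi_l]+E[\partial_{r_j}\partial_{r_l}(\chi_j\chi_l)].
\]
For large $m$ we have $\chi_0=0$. The Fourier transform of the $\gamma$th derivative of $y\mapsto\chi(y/\delta)$ is $O(\delta|\xi|^\gamma)$.

Let $j\ne l$. By Lemma \ref{key} the first term is
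\[
\lesssim h^{2H_i}|j-l|^{2H_i-2}\,\delta^2|t_j-t_l|^{-H}\le\delta^2h^H|j-l|^{-1-H}.
\]
The chain rule expands the second term into products of derivatives of $\chi(\cdot/\delta)$ at $Y_{t_j}$ and $Y_{t_l}$, of total order at most two. By Lemma \ref{der}(a), each coefficient is $h^{4H}$ times a regular variable. Lemma \ref{key} bounds this term by
\[
h^{4H}\delta^2|t_j-t_l|^{-3H}=\delta^2h^H|j-l|^{-3H}.
\]
For $j=l$, the case $n=1$ applied to $\chi^2$ gives the bound $\delta h^{2H}\le\delta^2h^H$. Since $3H>1$, the second moment of the sum is $\lesssim h^{-1}\delta^2h^H=h^{2\alpha+H-1}$. This is summable in $m$.
\end{proof}

\begin{lemma}\label{energy}
Suppose that $H+2H_i<1$. Let $g\in\cG$, and let $F$ be a real function with $\hat F$ integrable and $|\hat F|\le1$. For every $n$, uniformly in $F$, $\e$ and the interval $J\subset[0,1]$,
\[
\big\|\cE_i\big(1_JF(Y)g(X)\big)\big\|_n\lesssim\e^{-2}|J|^{2-2H-2H_i}.
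\]
\end{lemma}

\begin{proof}
The $n$th moment is an integral over $J^{2n}$ with $n$ factors $|t-s|^{-2H_i}$. Order the $2n$ times. Each factor is at most $\Delta_j^{-2H_i}$, where $t_j$ is the later of its two times, and distinct factors use distinct $j$. Lemma \ref{key} contributes $\e^{-2n}\prod_j\Delta_j^{-H}$. Each $\Delta_j^{-1}$ thus has exponent at most $H+2H_i<1$, and the exponents sum to $2n(H+H_i)$. Integration gives the claim.
\end{proof}

\section{Construction of the estimators}

Away from $Z$ we use the compensated sums of \cite[Lemma 3]{Na}. The columns of $\sigma$ do not commute here, so weighted L\'evy areas appear. We control them as Liu and Tindel \cite{LT} do for the Euler scheme.

\begin{lemma}\label{sums}
Let $H>1/3$ and $t_j=j2^{-m}$. Almost surely, for all dyadic $s<t$ such that $Y$ has no zero in $[s,t]$,
\[
U_{s,t}:=\lim_{m\to\infty}\sum_{s\le t_j<t}\Big(\sigma^{-1}(X_{t_j})+\tfrac12\nabla\sigma^{-1}(X_{t_j})[X_{t_j,t_{j+1}}]\Big)X_{t_j,t_{j+1}}=\int_s^t\frac{(\sigma^\sharp b)(X_u)}{Y_u}\,du+\e B_{s,t}.
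\]
\end{lemma}

\begin{proof}
Take $\alpha>1/3$ and $h=2^{-m}$. Let $\mathbb B_j=\mathbb B_{t_j,t_{j+1}}$, and let $\mathbb A_j$ be its antisymmetric part. Use the second order Euler expansion of $X$ and the identity $\nabla\sigma^{-1}=-\sigma^{-1}(\nabla\sigma)\sigma^{-1}$. The $j$th summand becomes
\[
(\sigma^{-1}b)(X_{t_j})h+\e B_{t_j,t_{j+1}}+\e^2\sum_{i\ne i'}\big(\sigma^{-1}\nabla\sigma_{i'}[\sigma_i]\big)(X_{t_j})\,\mathbb A_j^{ii'}+O(h^{3\alpha}).
\]
For $i\neq i'$ and $|j-l|\ge2$,
\[
E[\mathbb B_j^{ii'}\mathbb B_l^{ii'}]=H_{i'}(2H_{i'}-1)\int_{t_j}^{t_{j+1}}\!\!\int_{t_l}^{t_{l+1}}E[B^i_{t_j,u}B^i_{t_l,v}]\,|u-v|^{2H_{i'}-2}dv\,du=O(h^{4H}|j-l|^{-2}).
\]
By hypercontractivity, a sum of $n$ consecutive $\mathbb A_j$ has $L^p$ norm $\lesssim h^{2H}n^{1/2}$. A union bound and the Borel--Cantelli lemma give, almost surely and uniformly over grid points $u<v$,
\[
\Big|\sum_{u\le t_j<v}\mathbb A_j\Big|=O\big(h^{H-\alpha}|v-u|^{2\alpha}\big).
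\]
The weights are $\alpha$-H\"older on $[s,t]$ and $3\alpha>1$. By Young's inequality for sums, the areas contribute $O(h^{H-\alpha})$.
\end{proof}

Set $U_{s,t}=0$ when $Y$ has a zero in $[s,t]$ or the limit does not exist. Fix a kernel $F$ supported in $[1,2]$. With $\delta$ and $t_j$ as in Lemma \ref{small}, define for dyadic $t$
\begin{equation}\label{Xi}
\Xi_t:=\lim_{m\to\infty}\sum_{t_j<t}\frac{Y_{t_j}}\delta F\Big(\frac{Y_{t_j}}\delta\Big)U_{t_j,t_{j+1}}.
\end{equation}
Both $\Xi$ and $L$ are Borel functionals of the path whose definitions do not involve $b$.

\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold and let $H>1/3$.
\begin{enumerate}[(i)]
\item $X$ and $B$ generate the same completed filtration.
\item Almost surely $\Xi_t=\int_0^t(\sigma^\sharp b)(X_s)L(ds)$ for all dyadic $t$. Consequently the path determines $b(X_t)$ modulo $\operatorname{Im}\sigma(X_t)$, simultaneously at all times when $X_t\in Z$.
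\item For $b,\tilde b\in C_b^\infty$ let $Z'=\{x\in Z:b(x)-\tilde b(x)\notin\operatorname{Im}\sigma(x)\}$. The restrictions of $P_b$ and $P_{\tilde b}$ to the paths that meet $Z'$ are mutually singular. The two laws are equivalent if and only if $Z'=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $Y$ is H\"older continuous with some exponent larger than $\alpha$, its largest oscillation over a cell $[t_j,t_{j+1}]$ is almost surely $o(\delta)$.

(i) Take $\chi=1$ on $[-1,1]$. For large $m$, $Y$ has no zero in any cell with $\chi_j\ne1$. On such a cell, Lemma \ref{sums} expresses $B_{t_j,t_{j+1}}$ in terms of $X$. By Lemma \ref{small}, $B_t=\lim_m\sum_{t_j<t}(1-\chi_j)B_{t_j,t_{j+1}}$ for dyadic $t$. Thus $B_t$ is a function of $X|_{[0,t]}$, and continuity extends this to all $t$.

(ii) Take $\chi(y)=yF(y)$. For large $m$, $Y$ has no zero in any cell with $\chi_j\ne0$. By Lemmas \ref{small} and \ref{sums}, the sum in \eqref{Xi} equals
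\[
\sum_{t_j<t}\int_{t_j}^{t_{j+1}}\chi_j\,\frac{(\sigma^\sharp b)(X_u)}{Y_u}\,du+o(1).
\]
Replacing $\chi_j$ by $\chi(Y_u/\delta)$ turns this into $\int_0^t(\sigma^\sharp b)(X_u)L^\delta(du)+o(1)$. The error of the replacement is $o(1)\,\delta^{-1}{\rm Leb}\{u:\delta/2\le Y_u\le3\delta\}$. It tends to zero by Lemma \ref{LT}, applied to a wider kernel. This proves the formula. Every zero $t$ of $Y$ lies in $\operatorname{supp}L$, so $(\sigma^\sharp b)(X_t)$ is the limit of $\Xi_{u,v}/L([u,v])$ as $[u,v]$ shrinks to $t$ through neighbourhoods with dyadic endpoints. Finally, $\ker\sigma^\sharp=\operatorname{Im}\sigma$ on $Z$.

(iii) A path that meets $Z'$, and for which $\operatorname{supp}L$ is the zero set, cannot satisfy the formula in (ii) for both drifts. This gives the singularity.

Suppose that $x\in Z'$ and $a_i(x)\ne0$. By Remark \ref{geom} and Chow's theorem, a Lipschitz control steers the driftless system from $X_0$ to a nearby point on the integral curve of $\sigma_i$ through $x$, and then along this curve across $Z$. If the control is run fast enough, the drift changes the trajectory arbitrarily little. Since $Z'$ is open in $Z$, Proposition \ref{std}(i) shows that $X$ meets $Z'$ with positive probability. So the laws are not equivalent.

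Suppose that $Z'=\emptyset$. Assumption \ref{A1} gives $\operatorname{dist}(x,Z)\lesssim|\varphi(x)|$ when $|\varphi(x)|\le\kappa$, so $\sigma^{-1}(b-\tilde b)$ is bounded off $Z$. Then $X$ solves the equation with drift $\tilde b$ and noise $B+k$, where $\dot k=\e^{-1}(\sigma^{-1}(b-\tilde b))(X)$ is bounded. By \eqref{CM} and Proposition \ref{std}(ii), $P_b\ll P_{\tilde b}$. The converse follows by symmetry.
\end{proof}

The hypothesis of the next theorem reads $H<1/3$ when all Hurst indices are equal.

\begin{theorem}\label{T2}
Let Assumption \ref{A1} hold and let $H+2\max_iH_i<1$.
\begin{enumerate}[(i)]
\item For all $b,\tilde b\in C_b^\infty$, the laws $P_b$ and $P_{\tilde b}$ are equivalent and $\Ent(P_b|P_{\tilde b})<\infty$.
\item For every $b\in C_b^\infty$ and every Borel map $\Psi$ on path space, $P\big(B=\Psi(X)\text{ and }X\text{ meets }Z\big)=0$.
\end{enumerate}
\end{theorem}

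\begin{proof}
(i) Let $Q_\varrho(y)=y/(y^2+\varrho^2)$, so that $|\hat Q_\varrho(\xi)|=\pi e^{-\varrho|\xi|}$. Define paths starting from zero by
\[
\dot k^\varrho=\e^{-1}Q_\varrho(Y)\,\big(\sigma^\sharp(b-\tilde b)\big)(X),\qquad\dot r^\varrho=\frac{\varrho^2}{Y^2+\varrho^2}\,(b-\tilde b)(X).
\]
Split $\dot k^\varrho$ using $g_0(X)$ and $1-g_0(X)$. Lemma \ref{energy} applies to the first part, and the second is bounded uniformly in $\varrho$. By \eqref{CM}, $\sup_\varrho E\|k^\varrho\|_\cH^2<\infty$. The zero set of $Y$ is Lebesgue null, so $|r^\varrho|_{\rm var}\to0$ almost surely as $\varrho\to0$.

Since $\sigma\sigma^\sharp=\varphi\,{\rm Id}$, the process $X$ satisfies
\[
dX=\tilde b(X)\,dt+\e\sigma(X)\,d(B+k^\varrho)+dr^\varrho .
\]
Let $X^\varrho$ solve this equation with the same $k^\varrho$ but without $r^\varrho$. The rough path norms of $B+k^\varrho$ are tight, so $X^\varrho\to X$ uniformly in probability by Proposition \ref{std}(i). Proposition \ref{std}(ii) gives $\Ent({\rm Law}(X^\varrho)|P_{\tilde b})\le\frac12E\|k^\varrho\|^2_\cH$. By lower semicontinuity of the entropy,
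\begin{equation}\label{ent}
\Ent(P_b|P_{\tilde b})\le\tfrac12\liminf_{\varrho\to0}E\|k^\varrho\|_\cH^2<\infty .
\end{equation}
Exchanging $b$ and $\tilde b$ proves equivalence.

(ii) Fix $v\in\R^d$ and let $\ell_t=\int_0^t\sigma^\sharp(X_s)v\,L(ds)$. This adapted path is the pointwise limit of the same integrals against $L^\delta$. Those are bounded in $L^2(\Omega;\cH)$ by Lemma \ref{energy}, so $E\|\ell\|_\cH^2<\infty$ by Fatou's lemma. The path $\ell$ is continuous, has bounded variation, and satisfies $\sigma(X)\,d\ell=Yv\,dL=0$. By uniqueness, the noise $B+\lambda\ell$ produces the same solution $X$ for every $\lambda\in\R$.

Let $\mathcal R$ be the Borel set of noises $\omega$ such that $\Psi(X(\omega))=\omega$. If $B\in\mathcal R$, $\ell\ne0$ and $\lambda\neq0$, then $B+\lambda\ell\notin\mathcal R$. For every open $O\supset\mathcal R$ it follows that
\[
P(B\in\mathcal R,\ \ell\ne0)\le P(B\in O,\ B+\lambda\ell\notin O)+P(B+\lambda\ell\in O\setminus\mathcal R).
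\]
Let $\lambda\to0$. The first term tends to zero. The second tends to $P(B\in O\setminus\mathcal R)$, by Proposition \ref{std}(ii) and Pinsker's inequality. Outer regularity gives $P(B\in\mathcal R,\ \ell\ne0)=0$. If $X$ meets $Z$, then $L\ne0$ by Lemma \ref{LT}. As $\sigma^\sharp\ne0$ on $Z$, we then have $\ell\ne0$ for at least one $v\in\{e_1,\dots,e_d\}$.
\end{proof}

We turn to small noise. Let $b=b(\cdot,\theta)$, where $\theta$ ranges over a compact interval $\Theta$ and $b\in C_b^\infty(\R^d\times\Theta)$. Write $P^\e_\theta$ for the law of $X$ and $\theta_0$ for the true value. Let $x$ solve $\dot x_t=b(x_t,\theta_0)$ with $x_0=X_0$.

\begin{assumption}\label{A2}
The path $x$ meets $Z$ at exactly one time $t_*$. We have $t_*<1$ and $\nabla\varphi(x_{t_*})\cdot b(x_{t_*},\theta_0)\ne0$. There is $c>0$ such that $|\sigma^\sharp(z)(b(z,\theta)-b(z,\theta'))|\ge c|\theta-\theta'|$ for all $z\in Z$ and $\theta,\theta'\in\Theta$.
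\end{assumption}

For example, both assumptions hold for $\sigma(x)=\operatorname{diag}(1,\sin x_1)$, $b=(1,\theta)$ and $X_0=(-1/2,0)$, provided $H_1\le H_2$.

Let $\tau$ be the first time at which $X$ meets $Z$. If $H>1/3$, Theorem \ref{T1}(ii) gives the value $\sigma^\sharp(X_\tau)b(X_\tau,\theta_0)$ from the data. We let $\theta^*_\e$ be the unique parameter with this value. For general $H$ put $\delta=\e^{1/(1-\alpha)}$ and choose measurably
\begin{equation}\label{est}
\tilde\theta_\e\in\operatorname*{arg\,min}_{\theta\in\Theta}\big|\sigma^\sharp(X_\tau)\big(\delta^{-1}X_{\tau,\tau+\delta}-b(X_\tau,\theta)\big)\big|.
\end{equation}
Whenever an estimator is undefined, we set it equal to a fixed point of $\Theta$.

\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\e\to0$.
\begin{enumerate}[(i)]
\item If $H>1/3$, then $P^\e_{\theta_0}(\theta_\e^*\ne\theta_0)=O(\e^p)$ for every $p$.
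\item Let $H_1=\dots=H_d=H<1/3$ and $\eta>0$. For $\alpha$ close enough to $H$, every $p\ge1$ and all $\theta\in\Theta$,
\[
\|\tilde\theta_\e-\theta_0\|_p\lesssim\e^{\frac1{1-H}-\eta},\qquad\Ent(P^\e_{\theta_0}|P^\e_\theta)\lesssim|\theta-\theta_0|^2\,\e^{-\frac2{1-H}-\eta}.
\]
In particular, the total variation distance between $P^\e_{\theta_0}$ and $P^\e_{\theta_\e}$ tends to zero if $|\theta_\e-\theta_0|\le\e^{1/(1-H)+\eta}$. The exponent $1/(1-H)$ is therefore optimal.
\end{enumerate}
\end{theorem}

The results become exact for the Grushin plane started on its singular line:
\begin{equation}\label{gru}
X^1_t=t+\e B^1_t,\qquad X^2_t=\theta t+\e\int_0^tX^1_s\,dB^2_s,\qquad\theta\in\R .
\end{equation}

\begin{theorem}\label{T4}
Consider \eqref{gru} with $H_1,H_2\in(1/4,1/2)$. If $H_1+2H_2\ge1$, then for each $\e$ the path determines $\theta$ almost surely. If $H_1+2H_2<1$, the laws $P_\theta^\e$ are equivalent and the maximum likelihood estimator $\hat\theta_\e$ satisfies
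\[
\e^{-1-\frac{H_2}{1-H_1}}(\hat\theta_\e-\theta_0)\xrightarrow{d}\cI_\infty^{-1/2}\mathcal N\qquad(\e\to0).
\]
Here $\mathcal N$ is a standard normal variable independent of
\[
\cI_\infty=\sup\Big\{\Big(\int f\Big)^2:\ f\text{ a compactly supported step function on }[0,\infty),\ |f\bar Y|_2\le1\Big\},
\]
where $\bar Y_u=u+B^1_u$ and $|\cdot|_2$ is the norm \eqref{norm} with $i=2$. The variable $\cI_\infty$ is almost surely positive and finite, and it is not constant.
\end{theorem}

\begin{remark}
For general $\sigma$, Theorems \ref{T1} and \ref{T2} leave open the Hurst vectors with $H\le1/3$ and $H+2\max_iH_i\ge1$. For a common index this is the single value $H=1/3$. We settle these cases only for \eqref{gru}.
\end{remark}

\section{Proofs of Theorems \ref{T3} and \ref{T4}}

\begin{proof}[Proof of Theorem \ref{T3}]
Recall that $\e=\delta^{1-\alpha}$. Take $\alpha'\in(\alpha,H)$ and set $\Omega_\e=\{\|\mathbf B\|_{\alpha'}\le\delta^{-(\alpha'-\alpha)/2}\}$. Its complement has probability $O(\e^p)$ for every $p$. The pathwise estimates below are uniform on $\Omega_\e$.

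Since $\e\|\mathbf B\|_{\alpha'}\to0$, the path $X$ converges uniformly to $x$. The function $\varphi(x_t)$ changes sign at $t_*$, so $\tau\to t_*$. This proves (i).

On an interval of length at most $\delta$, the rough path above $(t,\e B_t)$ has homogeneous variation norm $O(\delta)$. The first order Euler estimate gives, for $u\le\delta$,
\begin{equation}\label{euler}
X_{s,s+u}=b(X_s,\theta_0)u+\e\sigma(X_s)B_{s,s+u}+O(\delta^2),\qquad\e|B_{s,s+u}|=o(\delta).
\end{equation}
Since $\sigma^\sharp\sigma=0$ on $Z$, the contrast in \eqref{est} is $O(\delta)$ at $\theta_0$. By Assumption \ref{A2}, $|\tilde\theta_\e-\theta_0|\lesssim\delta$ on $\Omega_\e$. As $\Theta$ is bounded, the first bound in (ii) follows.

For the entropy, write $\cE$ for the common energy $\cE_i$. By \eqref{CM} and \eqref{ent},
\begin{equation}\label{ent2}
\Ent(P^\e_{\theta_0}|P^\e_\theta)\lesssim\e^{-2}|\theta-\theta_0|^2\Big(1+\max_g\sup_\varrho E\,\cE(f)\Big),\qquad f=Q_\varrho(Y)g(X).
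\end{equation}
Here $g$ runs over the components of $g_0\,\sigma^\sharp(b(\cdot,\theta_0)-b(\cdot,\theta))/(\theta_0-\theta)$. These belong to $\cG$ and are bounded in $C_b^\infty$ uniformly in $\theta$. Lemma \ref{energy} gives $\|\cE(f)\|_2\lesssim\e^{-2}$, so the complement of $\Omega_\e$ contributes $O(1)$ to $E\,\cE(f)$.

On $\Omega_\e$, \eqref{euler} gives $Y_{s,s+u}=u\,\nabla\varphi(X_s)\cdot b(X_s,\theta_0)+o(\delta)$. In a fixed neighbourhood of $t_*$, the coefficient of $u$ has constant sign and stays away from zero. Outside this neighbourhood $|Y|$ is bounded below. Summing over steps of length between $\delta/2$ and $\delta$, we obtain
\[
|Y_t|\gtrsim|t-\tau|\qquad\text{whenever }|t-\tau|\ge\delta .
\]
One of the $O(1/\delta)$ intervals $J_l=[(l-2)\delta,(l+2)\delta]\cap[0,1]$ contains $[\tau-\delta,\tau+\delta]$. Outside it, $|f(t)|\lesssim|t-\tau|^{-1}$. The function $|t|^{-1}1_{\{|t|\ge1\}}$ has finite energy, so scaling gives $\cE(1_{J_l^c}f)\lesssim\delta^{-2H}$. For the remaining part, Lemma \ref{energy} gives, for every $n$,
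\[
E\max_l\cE(1_{J_l}f)\lesssim\delta^{-1/n}\e^{-2}\delta^{2-4H}=\delta^{2\alpha-4H-1/n}.
\]
The right side of \eqref{ent2} is thus $\lesssim|\theta-\theta_0|^2\e^{-2}\delta^{2\alpha-4H-1/n}$. As $\alpha\uparrow H$ and $n\to\infty$, the resulting exponent of $\e$ tends to $-2-2H/(1-H)=-2/(1-H)$. The total variation statement follows from Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Here $Y=X^1$. The proof of Lemma \ref{key} applies with $H$ replaced by $H_1$, with $G=g_j=D=1$, and without the factor $t_1^N$. That factor was not used in Lemmas \ref{LT} and \ref{energy}. These two lemmas therefore hold for $Y$ and $\bar Y$ on bounded time intervals, with $g=1$. Since $Y_0=0$, we have $L\ne0$ almost surely.

The law of $Y$ does not depend on $\theta$. Given $Y$, the integral in \eqref{gru} is a Wiener integral. For a step function $f$, the conditional law of $\int f\,dX^2$ is thus $N(\theta\int f,\ \e^2|fY|_2^2)$. Put
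\[
\cI=\sup\Big\{\Big(\int f\Big)^2:\ f\text{ a step function on }[0,1],\ |fY|_2\le1\Big\}.
\]
If $\cI=\infty$, there are $Y$-measurable step functions $f_n$ with $\int f_n=1$ and $|f_nY|_2\le2^{-n}$. Then $\int f_n\,dX^2\to\theta$ almost surely. If $\cI<\infty$, the Cameron--Martin theorem shows that the conditional laws form a Gaussian shift with Fisher information $\e^{-2}\cI$. They are then equivalent, and $\hat\theta_\e-\theta_0$ has conditional law $N(0,\e^2/\cI)$.

\emph{The case $H_1+2H_2<1$.} Define $\cI_S$ like $\cI_\infty$, with $f$ supported in $[0,S]$, and let $\delta=\e^{1/(1-H_1)}$. The process $u\mapsto\delta^{-1}Y_{\delta u}$ has the law of $\bar Y$. Hence $\cI$ has the law of $\delta^{-2H_2}\cI_{1/\delta}$. Since $\cI_S\uparrow\cI_\infty$, it remains to prove the stated properties of $\cI_\infty$.

We have $\int f=\lim_{\varrho\to0}\int f\bar YQ_\varrho(\bar Y)$. Almost surely there is an integer $S\ge1$ such that $\bar Y_u\ge u/2$ for $u\ge S$. By \eqref{CM},
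\[
\cI_\infty\lesssim\liminf_{\varrho\to0}\cE_2\big(1_{[0,S]}Q_\varrho(\bar Y)\big)+\cE_2\big(u^{-1}1_{\{u\ge1\}}\big).
\]
The second term is finite. By Lemma \ref{energy} and Fatou's lemma, the first is almost surely finite for every integer $S$. Finally, $\cI_\infty\ge|1_{[0,1]}\bar Y|_2^{-2}>0$. This lower bound exceeds any given number with positive probability, because $\bar Y|_{[0,1]}$ can be arbitrarily small in H\"older norm. So $\cI_\infty$ is not constant.

\emph{The case $H_1+2H_2\ge1$.} Let $F$ be a kernel, $\chi(y)=yF(y)$ and $w\in C_c^\infty((0,1))$. Put $f_\varrho=w\varrho^{-1}F(Y/\varrho)$, so that $f_\varrho Y=w\chi(Y/\varrho)$. For $s,t$ in a compact subset of $(0,1)$, the conditional density of $Y_s$ given $Y_{s,t}$ is uniformly bounded. Hence
\[
E\big|\chi(Y_t/\varrho)-\chi(Y_s/\varrho)\big|^2\lesssim\varrho\min\big(1,\varrho^{-2}|t-s|^{2H_1}\big).
\]
Insert this in \eqref{norm}. The increments of $w$ contribute $O(\varrho)$. Since $H_1+H_2>1/2$, we get
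\[
E|f_\varrho Y|_2^2\lesssim\varrho^{(H_1+2H_2-1)/H_1}\le1 .
\]
By Fatou's lemma, $f_\varrho Y$ is almost surely bounded in the Hilbert norm $|\cdot|_2$ along a subsequence of $\varrho=2^{-m}$. It tends to zero in $L^2(0,1)$, so it tends to zero weakly along that subsequence.

Suppose that $\cI<\infty$. Then there is an element $e$ of this Hilbert space with $\int f=\langle fY,e\rangle$ for all step functions $f$. The identity extends to $f_\varrho$. Indeed, $f_\varrho$ and $Y$ are H\"older continuous with an exponent larger than $1/2-H_2$. The step approximations of $f_\varrho$ therefore converge in $|\cdot|_2$, and multiplication by $Y$ is continuous. It follows that
\[
\int w\,dL=\lim\int f_\varrho=\lim\langle f_\varrho Y,e\rangle=0 .
\]
Letting $w$ increase to $1_{(0,1)}$ along a sequence gives $L=0$, which has probability zero. Hence $\cI=\infty$ almost surely.
\end{proof}

\end{document}
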